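# Mutual Information Based Matching with Many Covariates: An Optimality Condition and the Sharp Additive Approximation Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information (MI) based matching selects $N$ control units for $n$ treated units so that the binned covariates carry as little information about treatment as possible. Sun and Nikolaev (2016) proposed a linear optimality condition for a single covariate. This paper gives a linear condition for minimizing the sum of the marginal MI values over any number of covariates. It is exact for one or two covariates. In general, it is necessary for optimality and sufficient up to $(\gamma+13/N)D/(N+n)$ nats. Here $\gamma=0.5734\ldots$, and $D$ is the total number of degrees of freedom of all covariates except the one with the most bins. A deterministic polynomial-time algorithm attains this error, to any prescribed precision. When the number of covariates is unrestricted, $\gamma$ cannot be lowered by an efficient algorithm unless P = NP, or by an efficiently verifiable condition unless NP = coNP, even for binary covariates. The lower bounds follow from a general theorem: for every efficiently computable profile of positive bin counts, it is NP-hard to improve by a constant factor on the expected MI that bootstrap resampling adds to an optimal group.

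**Keywords:** Observational Causal Inference, Mutual Information, Matching, Optimality Conditions, Hardness of Approximation

## 1. Introduction

An observational study of a binary treatment often begins with the selection of a control group that resembles the treatment group. Sun and Nikolaev (2016) measure the lack of resemblance by the MI between the treatment indicator and the covariates. Their main result (their Theorem 4) is a linear test of optimality for one covariate, which also covers matching on a joint distribution.

Their experiments favor a different formulation, MIM-Marginal, which minimizes the sum of the MI values of the individual covariates. The test does not characterize its optimal solutions. They state that this problem is NP-complete, and treat it by mixed integer programming and by a heuristic with no performance guarantee. This paper determines how close to its optimum one can come, and can certify to have come, in polynomial time.

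First, the optimality condition is extended to any number of covariates. The new condition has no error for one or two covariates. Otherwise its tolerance, on the scale of $N+n$ times the MI, is at most $\gamma+13/N$ per degree of freedom, where
$$\gamma=\frac1e\sum_{j\ge1}\frac{\log(j+1)}{j!}=0.5734\ldots$$
The covariate with the most bins contributes nothing to the tolerance. A group meeting the condition, to any prescribed precision, can be found in polynomial time. Along the way, the one-covariate test is corrected, since its numerically fitted form is not exact.

Second, $\gamma$ is shown to be the best constant valid for all numbers of covariates, under standard complexity assumptions. The lower bound also covers other regimes. Suppose that $n=N$, that each covariate splits the treated units evenly into a fixed number of bins, and that perfect balance is attainable. Then the sharp constant is $1/4$ as $N\to\infty$.

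Section 2 reviews earlier work. Section 3 defines the problem and states the hardness theorem. Section 4 derives the optimality condition and the algorithm, and Section 5 compares the upper and lower bounds. Sections 6 and 7 discuss limitations and conclude.

## 2. Covariate Balance and Subset Selection

Direct optimization of balance was developed by Zubizarreta (2012) and Nikolaev et al. (2013). Sauppe et al. (2014) studied its complexity and approximability. With one covariate, a convex imbalance measure gives a classical allocation problem, solved by comparing marginal costs (Fox, 1966). For absolute imbalance, two covariates can be handled by linear programming or network flows, while three make the problem NP-hard (Bennett et al., 2020; Hochbaum and Rao, 2020). The exact cases of Theorem 4 below adapt these known arguments. The contribution of this paper concerns three or more covariates.

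The closest approximation results are those of Barman et al. (2021) on concave coverage, which build on Feige (1998) and Dudycz et al. (2020). Fahrbach et al. (2026) give faster algorithms in that setting. Barman et al. round a linear program and compare each count with a Poisson variable in convex order. They prove that the resulting multiplicative ratio is optimal for every fixed nondecreasing concave reward of sublinear growth.

Applied to MIM-Marginal, with the estimate in Appendix B, their rounding costs $\gamma$ per bin. The present guarantee is per degree of freedom, which asymptotically halves the error for binary covariates. Their hardness theorem concerns constant relative gaps. The gap in Corollary 8 below is only an $O(1/N)$ fraction of the corresponding coverage objective. Hardness at the scale of random fluctuations is known in discrepancy theory and experimental design, with unspecified constants (Charikar et al., 2011; Zhang, 2022).

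The rounding used here is pivotal sampling (Deville and Tillé, 1998; Srinivasan, 2001). The real-rootedness in Lemma 3 is a consequence of the strong Rayleigh property, which Brändén and Jonasson (2012) established for pivotal sampling. A direct proof is included. Chauvet and Ruiz-Gazen (2017) give a related variance comparison with multinomial sampling. The first step of the hardness proof follows the scheme of Feige (1998) and Barman et al. (2021). The later steps transfer its Poisson bound to bins of every size.

## 3. Problem Definition

This section expresses MI through bin counts, examines the one-covariate test, and states the complexity result.

### 3.1 Motivating an Exact Condition

Let $\mathcal T$ be a treatment group of size $n\ge1$, and let $\mathcal C$ be a control pool. A control group is a set $\mathcal S\subseteq\mathcal C$ of prescribed size $N\ge1$. Covariate $X_k$, $1\le k\le K$, partitions the units into a set $M_k$ of $L_k$ bins. Number the covariates so that $L_1$ is the largest, and put
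$$M=\bigsqcup_k M_k,\qquad D=\sum_{k=2}^K(L_k-1).$$
The numbers of units of $\mathcal T,\mathcal C,\mathcal S$ in bin $m$ are $T_m,C_m,S_m$. Logarithms are natural, and $[N]=\{1,\dots,N\}$.

Define $h(s)=s\log s$, with $h(0)=0$, and
$$\phi_T(s)=h(s)+h(T)-h(s+T),\qquad d_T(s)=\phi_T(s+1)-\phi_T(s).$$
The empirical MI values between the treatment indicator $t$ and the covariates, over $\mathcal S\cup\mathcal T$, satisfy
$$F(\mathcal S):=(N+n)\sum_{k=1}^K I(t;X_k)=\sum_{m\in M}\phi_{T_m}(S_m)-K\phi_n(N).\tag{1}$$
Since $\phi_T''(s)=T/(s(s+T))\ge0$, the increments $d_T(s)$ are nondecreasing in $s$. With one covariate, an optimal group therefore takes the $N$ smallest available increments.

Sun and Nikolaev (2016) replace the comparison of increments by the test
$$\frac{S_m-1+a}{T_m}\le\frac{S_{m'}+a}{T_{m'}}\quad\text{whenever }S_{m'}<C_{m'},\tag{2}$$
with $a\approx0.47$ obtained numerically. No value of $a$ makes this test exact. Take two bins with treated counts $(1,4)$ and ten controls in each. Then
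$$d_4(0)<d_1(0)<d_4(1)<d_4(5)<d_1(1),$$
since the exponentials of these numbers are approximately $0.082$, $0.250$, $0.268$, $0.578$ and $0.593$. The unique optimal counts are thus $(1,1)$ for $N=2$ and $(1,6)$ for $N=7$. The first satisfies (2) only if $a\le1/3$, and the second only if $a\ge1/3$. At $a=1/3$, the suboptimal counts $(0,2)$ also satisfy (2). For this reason, the exact increments are used throughout.

### 3.2 The Optimization Problem and Its Complexity

The **MIM-Marginal** problem is as follows.

**Given:** $\mathcal T$, $\mathcal C$, the bins of every unit, and an integer $N\le|\mathcal C|$.

**Objective:** find a control group attaining $F^*=\min_{|\mathcal S|=N}F(\mathcal S)$.

Matching on a joint distribution is the case $K=1$.

For $0\le r\le N$, let $B_r$ be binomial with parameters $N$ and $r/N$. Its variance is $\nu_r=r(1-r/N)$. Define
$$J(r,T)=E\phi_T(B_r)-\phi_T(r),\qquad \beta_k(\mathcal S)=\sum_{m\in M_k}J(S_m,T_m).$$
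Thus $\beta_k(\mathcal S)$ is the expected increase in $(N+n)I(t;X_k)$ when $\mathcal S$ is replaced by a bootstrap resample of itself.

A *profile* specifies an integer $L\ge2$ and positive integers $\mu_1,\dots,\mu_L,T_1,\dots,T_L$ with $\sum_\ell\mu_\ell=N$, for every sufficiently large multiple $N$ of some fixed integer. These numbers must be computable, in unary, in time polynomial in $N$. Put
$$n=\sum_\ell T_\ell,\qquad F_0=\sum_\ell\phi_{T_\ell}(\mu_\ell)-\phi_n(N),\qquad \beta=\sum_\ell J(\mu_\ell,T_\ell).$$

**Theorem 1** *Fix a profile and $\varepsilon>0$. Consider instances, with $K$ part of the input, in which every covariate has treated counts $T_1,\dots,T_L$. It is NP-hard to distinguish the following cases, even if $N$ is required to exceed a given constant.*

- *Yes: some control group has counts $\mu_1,\dots,\mu_L$ on every covariate, and $F^*=KF_0$.*
- *No: $F^*\ge KF_0+(1-\varepsilon)K\beta$.*

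*If all $\mu_\ell$ equal 1 and all $T_\ell$ are equal, then $K$ can be taken to depend on $\varepsilon$ only.*

**Proof** See Appendix A. ■

## 4. Solution Approaches

This section shows that the bootstrap error in Theorem 1 can be attained. Write $X\le_{cx}Y$ if $Ef(X)\le Ef(Y)$ for all convex $f$, and let $P_r$ be Poisson with mean $r$. This order is preserved by independent sums, and $B_r\le_{cx}P_r$ (see Barman et al., 2021, Lemma 2.2 and its proof).

### 4.1 Analyses of Optimality Conditions

Put $\gamma_N=\min\{1,\gamma+13/N\}$. The first lemma bounds the bootstrap error of a bin.

**Lemma 2** *Let $0\le r\le N$ and $T\ge0$ be integers.*

*(a) $0\le J(r,T)\le\gamma_N(1-r/N)$.*

*(b) If $1\le r<N$ and $T\ge1$, then, with $J_0=\frac12\phi_T''(r)\nu_r=\frac{T(1-r/N)}{2(r+T)}$,*
$$1-\frac2{3r}\le\frac{J(r,T)}{J_0}\le1+\frac{9(1+\log(1+r))}{r}.$$

*(c) $J(1,T)\to\gamma$ as $\min\{N,T\}\to\infty$.*

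**Proof** See Appendix B. ■

A *fractional group* is a vector $x\in[0,1]^{\mathcal C}$ with sum $N$. Write $x(m)$ for its sum over the control units in $m$.

**Lemma 3** *For every fractional group $x$, there is a random control group with $\Pr(u\in\mathcal S)=x_u$ for all $u$, such that*

*(a) $S_m\in\{\lfloor x(m)\rfloor,\lceil x(m)\rceil\}$ for every $m\in M_1$;*

*(b) $S_m\le_{cx}B_{x(m)}$ for every $m\in M$.*

**Proof** Take a binary tree with leaf set $\mathcal C$, in which the controls in each occupied bin of $M_1$ are the leaves below one node. Let $x(a)$ be the sum of $x$ below node $a$. This node will receive $\lfloor x(a)\rfloor+\xi_a$ units, where $\xi_a\in\{0,1\}$. Set $\xi=0$ at the root.

Suppose that the sums at the two children of $a$ have fractional parts $\alpha$ and $\alpha'$. The bits of the children must add up to $\xi_a+\lfloor\alpha+\alpha'\rfloor$. If this number is 0 or 2, they are determined. If it is 1, an independent coin attached to $a$ gives the 1 to the first child with probability
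$$p_a=\frac{\alpha}{\alpha+\alpha'}\ \text{ if }\alpha+\alpha'<1,\qquad p_a=\frac{1-\alpha'}{2-\alpha-\alpha'}\ \text{ otherwise},$$
where $0/0=0$. Induction from the root shows that $E\xi_a$ is the fractional part of $x(a)$. The leaves thus form a control group with the required inclusion probabilities, and (a) holds.

Fix a bin $m$. Let $g_a^i(\zeta)$ be the probability generating function of the number of units given to the leaves in $m$ below $a$, when the process starts at $a$ with $\xi_a=i$. For the children $a',a''$ of $a$, put
$$\Gamma_0=g_{a'}^0g_{a''}^0,\qquad \Gamma_1=p_ag_{a'}^1g_{a''}^0+(1-p_a)g_{a'}^0g_{a''}^1,\qquad \Gamma_2=g_{a'}^1g_{a''}^1.\tag{3}$$
The pair $(g_a^0,g_a^1)$ equals $(\Gamma_0,\Gamma_1)$ if $\alpha+\alpha'<1$, and $(\Gamma_1,\Gamma_2)$ otherwise.

Let $\zeta$ have positive imaginary part. The claim is that $g_a^0(\zeta)$ and $g_a^1(\zeta)$ are nonzero, and that $g_a^1(\zeta)/g_a^0(\zeta)$ lies in the sector $\{w\ne0:0\le\arg w\le\arg\zeta\}$. At a leaf, both are powers of $\zeta$, with ratio 1 or $\zeta$. At an internal node, $\Gamma_1/\Gamma_0$ is a convex combination of the children's ratios, and $\Gamma_1/\Gamma_2$ is a convex combination of their reciprocals. The sector and its set of reciprocals are convex and exclude zero, so the claim follows by induction.

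The generating function of $S_m$ therefore has only real zeros. It has nonnegative coefficients and degree at most $N$. Hence $S_m$ is distributed as a sum of $N$ independent Bernoulli variables. Among such sums with a given mean, the binomial is the largest in convex order (Hoeffding, 1956). This proves (b). ■

To state the optimality condition, give each bin a price $\lambda_m$ and each control unit the price $\lambda(u)=\sum_{m\ni u}\lambda_m$. For a control group $\mathcal S$, consider the following linear inequalities in $\lambda$ and a threshold $\theta$, where $m$ ranges over $M$ and $s$ over the integers:
$$\begin{aligned}
d_{T_m}(s)&\le\lambda_m &&(0\le s<S_m), &\qquad \lambda(u)&\le\theta &&(u\in\mathcal S),\\
\lambda_m&\le d_{T_m}(s) &&(S_m\le s<N), & \theta&\le\lambda(u) &&(u\in\mathcal C\setminus\mathcal S).
\end{aligned}\tag{4}$$
They require each bin to be priced at its marginal cost, and the selected units to be the cheapest. The violation of an inequality $a\le b$ is $(a-b)_+$. Let $V(\mathcal S)$ be the minimum total violation of (4) over $\lambda$ and $\theta$. This is the value of a linear program of polynomial size.

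**Theorem 4** *(Optimality Condition for Any Number of Covariates) Every control group satisfies*
$$V(\mathcal S)-\gamma_ND\ \le\ F(\mathcal S)-F^*\ \le\ V(\mathcal S).$$
*In particular, the condition $V(\mathcal S)\le\gamma_ND$ is necessary for optimality and sufficient for $F(\mathcal S)\le F^*+\gamma_ND$. If $K\le2$, then $F(\mathcal S)-F^*=V(\mathcal S)$, so $\mathcal S$ is optimal if and only if (4) is feasible.*

**Proof** Let $F^{LP}$ be the value of the linear program
$$\begin{aligned}
\min\quad&\sum_{m\in M}\sum_{s=0}^{N-1}d_{T_m}(s)\,y_{ms}-K\phi_n(N)\\
\text{s.t.}\quad&\sum_sy_{ms}=x(m)\ \ (m\in M),\qquad\sum_ux_u=N,\qquad 0\le x_u,y_{ms}\le1.
\end{aligned}\tag{5}$$
A bar will denote linear interpolation between integers. Since the increments are nondecreasing, minimizing over $y$ gives
$$\bar F(x)=\sum_m\bar\phi_{T_m}(x(m))-K\phi_n(N).$$
In particular, $F^{LP}\le F^*$.

The Lagrangian of (5) is
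$$\sum_{m,s}(d_{T_m}(s)-\lambda_m)y_{ms}+\sum_u(\lambda(u)-\theta)x_u+\theta N-K\phi_n(N).$$
At $x_u=\mathbf 1\{u\in\mathcal S\}$ and $y_{ms}=\mathbf 1\{s<S_m\}$, it equals $F(\mathcal S)$. This value exceeds the minimum over the unit cube by exactly the total violation of (4). Linear programming duality now gives
$$V(\mathcal S)=F(\mathcal S)-F^{LP}.\tag{6}$$

It remains to bound $F^*-F^{LP}$. The function $\psi_T(r)=E\phi_T(B_r)$ is convex on $[0,N]$, being a Bernstein polynomial of a convex function. Hence $\psi_T\le\bar\psi_T$. Define
$$\Psi(x)=\sum_{m\in M_1}\bar\phi_{T_m}(x(m))+\sum_{m\notin M_1}\bar\psi_{T_m}(x(m))-K\phi_n(N).$$
Lemma 2(a) gives $\bar\psi_T(r)\le\bar\phi_T(r)+\gamma_N(1-r/N)$ at the integers, and so on all of $[0,N]$. Moreover, $\sum_{m\in M_k}(1-x(m)/N)=L_k-1$. The random group $\mathcal S'$ of Lemma 3 therefore satisfies
$$EF(\mathcal S')\le\Psi(x)\le\bar F(x)+\gamma_ND.\tag{7}$$
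Taking $x$ optimal in (5) yields $F^*\le F^{LP}+\gamma_ND$. With (6), this proves the two inequalities.

If $K=2$, then (5) is a minimum cost flow problem. The flow has value $N$. It passes from a source to the bins of $M_1$ along the arcs $y_{ms}$, then to the bins of $M_2$ along the arcs $x_u$, and then to a sink along the remaining arcs $y_{ms}$. If $K=1$, the arcs $x_u$ end at the sink. In both cases an integral optimum exists, so $F^{LP}=F^*$. ■

For $K=1$, feasibility of (4) is equivalent to the classical condition
$$d_{T_m}(S_m-1)\le d_{T_{m'}}(S_{m'})\quad\text{whenever }S_m\ge1\text{ and }S_{m'}<C_{m'}.\tag{8}$$
Indeed, (8) says that $\mathcal S$ takes the $N$ smallest available increments. This is the exact form of (2).

The tolerance in Theorem 4 is not an artifact of linear programming. Define a *test with tolerance $cD$* to be a property of an instance and a control group that holds for every optimal group, and only for groups with $F\le F^*+cD$. The property must be verifiable in polynomial time, possibly with a certificate.

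**Corollary 5** *For every $c>\gamma$, a test with tolerance $cD$ exists. For $0\le c<\gamma$, none exists unless NP = coNP, even on either of the following classes:*

*(i) instances with $n=N$ and $L$ bins per covariate, for any fixed $L\ge2$;*

*(ii) instances with a certain constant number of covariates, depending on $c$.*

**Proof** Let $c>\gamma$. The numbers $e^{F(\mathcal S)}$ and $e^{d_T(s)}$ are rationals of polynomial length. Optimality can thus be decided exactly by enumeration if $N$ is bounded, and by (8) if $D=0$. In the remaining case one may assume that $D\ge1$ and $\gamma_N<(c+\gamma)/2$. By Theorem 4, it then suffices to compute $V(\mathcal S)$ to a small constant precision.

Now let $c<c'<\gamma$. For (i), use the profile $\mu=(1,\dots,1,N-L+1)$ with all $T_\ell=N/L$. For (ii), use $L=N$, all $\mu_\ell=1$, and all $T_\ell$ equal to a large constant. By Lemma 2(c) and Theorem 1, in either class it is NP-hard to distinguish
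$$F^*=KF_0\qquad\text{from}\qquad F^*\ge KF_0+c'K(L-1).\tag{9}$$
Here $D<K(L-1)$. In the Yes case, every group passing the test has $F\le KF_0+cK(L-1)$. In the No case, an optimal group passes the test and exceeds this bound by at least $c'-c$. That group and its certificate prove that the instance is a No instance. Hence NP = coNP. ■

### 4.2 A Linear Programming-Based Matching Algorithm

The proof of Theorem 4 suggests minimizing $\Psi$, which already accounts for the cost of rounding.

**Algorithm 1** Matching for the MIM-Marginal problem

1. Solve (5) with $d_{T_m}(s)$ replaced by $\psi_{T_m}(s+1)-\psi_{T_m}(s)$ for $m\notin M_1$. This gives a minimizer $x$ of $\Psi$.
2. Build the tree and the coins of Lemma 3 for $x$.
3. Fix the coins one at a time. Give each an outcome of positive probability that does not increase the conditional expectation of $F$.
4. Return the resulting control group.

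**Theorem 6** *For $0<\eta<1$, Algorithm 1 can be run deterministically in time polynomial in the input size and $\log(1/\eta)$, with an output satisfying*
$$F(\mathcal S)-F^*\le V(\mathcal S)\le\gamma_ND+\eta.$$
*For every control group $\mathcal O$, the output also satisfies*
$$F(\mathcal S)\le F(\mathcal O)+\sum_{k=2}^K\beta_k(\mathcal O)+\eta.\tag{10}$$

**Proof** Replace each sequence $d_{T_m}(s)$ by a nondecreasing rational sequence within $\eta/(2KN)$ of it. This changes $F$ and $\Psi$ by at most $\eta/2$. The first inequality in (7) uses only convexity, so it holds for the modified costs.

Step 1 is a rational linear program of polynomial size. Recursion (3) computes the distribution of every $S_m$ in polynomial time, also when some coin probabilities have been set to 0 or 1. Step 3 is therefore polynomial, and the output satisfies $F(\mathcal S)\le\min\Psi+\eta$.

The first assertion follows from Theorem 4, (6) and (7). Evaluating $\Psi$ at the indicator vector of $\mathcal O$ gives (10). ■

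## 5. Performance Analyses

On the Yes instances of Theorem 1, inequality (10) bounds the error by $(K-1)\beta+\eta$. Guaranteeing an error below $(1-\varepsilon)K\beta$ there is NP-hard. The bootstrap error is thus the approximation threshold for every profile. Two cases are of particular interest.

**Corollary 7** *For every $c>\gamma$, a control group with $F\le F^*+cD$ can be found in polynomial time. For $0\le c<\gamma$, this is impossible unless P = NP, even on class (i) or class (ii) of Corollary 5.*

**Proof** Let $c>\gamma$. Use enumeration if $N$ is bounded, the smallest increments if $D=0$, and Theorem 6 otherwise. For $c<\gamma$, the value of the returned group would decide (9). ■

**Corollary 8** *Fix $L\ge2$. Consider instances in which $n=N$, every covariate has $L$ bins with $N/L$ treated units each, and $F^*=0$. A control group with*
$$\sum_kI(t;X_k)\le(1+o(1))\frac{D}{8N}$$
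*can be found in polynomial time, where $o(1)\to0$ as $N\to\infty$, uniformly in $K$. For any fixed $\varepsilon>0$ and unrestricted $K$, no polynomial-time algorithm guarantees $(1-\varepsilon)D/(8N)$ for all large $N$, unless P = NP.*

**Proof** A group with $F=0$ has $N/L$ units in every bin. For the profile $\mu_\ell=T_\ell=N/L$, one has $F_0=0$, and Lemma 2(b) gives $\beta=(1+o(1))(L-1)/4$. The case $K=1$ is solved exactly. For $K\ge2$, apply (10) with $\eta=1/N$ and divide by $N+n=2N$. The lower bound follows from Theorem 1 with the same profile. ■

For a sense of scale, the largest census instance of Sun and Nikolaev (2016) has $n=N=13{,}401$, with 40 covariates and 645 bins. Hence $D\le605$. Theorem 6 guarantees a total MI within $0.013$ nats of the optimum, or $0.00033$ nats per covariate.

## 6. Limitations and Future Research Directions

First, $\gamma$ is sharp as a constant valid for all $K$. The best constant for a given small number of covariates, such as three, is not determined here.

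Second, for general profiles the reduction uses polynomially many covariates, with an exponent that depends on $\varepsilon$. It does not exclude smaller errors when the covariates are few and the bins are well filled.

Finally, Algorithm 1 has not been tested computationally. Its guarantees concern the MI of the given bins. They do not by themselves bound the bias of a treatment effect estimate.

## 7. Conclusion

Marginal MI matching has a linear optimality condition that is exact for at most two covariates and has an explicit tolerance in general. Linear programming and pivotal rounding attain that tolerance. Over instances with arbitrarily many covariates, its leading constant $\gamma$ is optimal for algorithms unless P = NP, and for verifiable conditions unless NP = coNP.

## Appendix A. Proof of Theorem 1

The reduction first assigns the units to $N$ slots (Lemma 9). It then merges the slots into bins of the prescribed sizes at random (Lemma 10), and removes the randomness (Lemma 11).

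Write $z(A)=\sum_{i\in A}z_i$. For a nonnegative vector $z\in\mathbb R^N$ with average 1, define
$$\Lambda_z(c)=\frac1N\sum_i(z_i-c)_+,\qquad\Lambda(c)=E(P_1-c)_+,\qquad\Delta(z)=\sup_c\,[\Lambda(c)-\Lambda_z(c)].$$
The two functions agree for $c\le0$, so $\Delta(z)\ge0$.

The source of hardness is Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). An instance is a $\kappa$-regular bipartite graph with sides $U,W$ and a map $\pi_e:[q]\to[q]$ for each edge. A labeling $a$ satisfies the edge $e=vw$ if $\pi_e(a_v)=a_w$. For every $\eta>0$, there are constants $\kappa,q$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges.

The usual statement allows different constant degrees on the two sides. Replacing each vertex by as many clones as its degree, and joining all clones of adjacent vertices, equalizes the degrees and preserves the value. Taking disjoint copies makes $|U|$ large and divisible by any fixed integer. Also, $q\ge1/\eta$, since a random labeling satisfies a $1/q$ fraction of the edges on average.

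**Lemma 9** *For every $0<\delta<1$, there are constants $Q,K_0$ for which the following problem is NP-hard. The input is a set $\mathcal C$, an integer $N\le\delta|\mathcal C|$, and a list of $K_0$ maps $\sigma:\mathcal C\to[N]$ whose fibers have size at most $Q$. The cases to distinguish are:*

- *Yes: some $N$-subset of $\mathcal C$ is mapped bijectively by every $\sigma$.*
- *No: for every $N$-subset $\mathcal S$, the loads $z_i^\sigma=|\mathcal S\cap\sigma^{-1}(i)|$ satisfy $E_\sigma\Delta(z^\sigma)\le\delta$, where $\sigma$ is uniform on the list.*

*One may require $N$ to be large and divisible by a fixed integer.*

**Proof** Choose an integer $H\ge4/\delta$ and a Label Cover instance with $\eta=H^{-10}$. Split its edges into $\kappa$ perfect matchings. The units are the triples $(j,v,a)\in\mathbb Z_H\times U\times[q]$, and the slots are the pairs in $W\times\mathbb Z_H$. The $H$ slots with the same $w$ form a *block*.

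A map is specified by one of the matchings, $E_j$, for each $j\in\mathbb Z_H$, and by a function $\rho:[q]\to\mathbb Z_H$. If $e=vw$ is the edge of $E_j$ at $v$, then unit $(j,v,a)$ has *color* $\pi_e(a)$ and goes to the slot
$$(w,\ j+\rho(\pi_e(a))).$$
Every block receives $Q=Hq$ units.

Take $R$ disjoint copies of this construction, for a constant $R$ chosen below, and list all combinations of maps on the copies. Then $N=RH|U|$, $|\mathcal C|=qN$ and $K_0=(\kappa^HH^q)^R$.

Given a satisfying labeling, select all the units $(j,v,a_v)$ in every copy. Each block receives one selected unit for each $j$, and these units have the same color. They therefore occupy distinct slots.

In the No case, fix $\mathcal S$, and choose a map and a slot uniformly at random. Let $Z$ be the load of the slot and $H\xi$ the load of its block, so that $E\xi=1$. Call the block *heavy* if $\xi>H^2$. Call it *conflicted* if it is not heavy and contains two selected units with the same color and different values of $j$. Call it *clean* otherwise. Neither $\xi$ nor the type of the block depends on $\rho$.

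To bound the probability of a conflict, fix a copy. For each $(j,v)$, independently choose a uniform label from $\{a:(j,v,a)\in\mathcal S\}$, or any label if this set is empty. In a conflicted block these sets have size at most $H^3$. So, with probability at least $H^{-6}$, the labels chosen at some two positions $j\ne j'$ have the same color.

On the other hand, fix the labels, $j\ne j'$ and $E_{j'}$. The colors at position $j'$ define a labeling of $W$. The edge of $E_j$ at the random vertex $w$ is a uniform edge, so the two colors agree with probability at most $\eta$. A union bound over $j,j'$ gives
$$\Pr(\text{conflicted})\le H^6H^2\eta=H^{-2}.$$

Let $f(s)=(s-c)_+$, and condition on everything except $\rho$. The conditional mean of $Z$ is $\xi$. Hence
$$Ef(Z)\ge f(\xi)\ge Ef(P_\xi)-\sqrt\xi.$$
The loss $\sqrt\xi$ is at most $\xi/H$ in a heavy block and at most $H$ in a conflicted one.

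In a clean block, $Z=\sum_\chi n_\chi Y_\chi$. Here $n_\chi$ counts the selected units of color $\chi$, and the $Y_\chi$ are independent Bernoulli variables with mean $1/H$. The variable $n_\chi Y_\chi$ is supported on the endpoints of $[0,n_\chi]$, so it dominates $\mathrm{Bin}(n_\chi,1/H)$ in convex order. Bernoulli and Poisson variables with mean $p$ can be coupled at expected distance $2(e^{-p}-1+p)\le p^2$. Consequently,
$$Ef(Z)\ge Ef(\mathrm{Bin}(H\xi,1/H))\ge Ef(P_\xi)-\xi/H.$$

The function $\xi\mapsto Ef(P_\xi)$ is convex, since its second derivative is the mean of a second difference of $f$. Removing the conditioning and applying Jensen's inequality gives
$$E_\sigma\Lambda_{z^\sigma}(c)\ge\Lambda(c)-2/H.$$

The supremum defining $\Delta(z^\sigma)$ is attained in $\{0,\dots,Q\}$, because the difference is linear between integers and decreasing beyond $Q$. For each such $c$, the variable $\Lambda_{z^\sigma}(c)$ is an average of $R$ independent variables in $[0,Q]$. Its standard deviation is at most $Q/\sqrt R$. Thus
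$$E_\sigma\Delta(z^\sigma)\le\frac2H+\frac{(Q+1)Q}{\sqrt R},$$
which is at most $\delta$ for large $R$. ■

**Lemma 10** *There is a sequence $\epsilon_N\to0$ with the following property. Let $z\in\mathbb R^N$ be nonnegative with average 1, let $1\le r<N$, and let $A$ be a uniform $r$-subset of $[N]$. For every convex 1-Lipschitz function $f$,*
$$Ef(z(A))\ge Ef(B_r)-2\sqrt{\nu_r}\,(\Delta(z)+\epsilon_N)^{1/4}.$$

**Proof** Independently of $A$, throw $N$ balls into $N$ slots, independently and uniformly. Let $b$ be the load vector. Then $b(A)$ is distributed as $B_r$. Set
$$\epsilon_N=E\sup_c\,[\Lambda_b(c)-\Lambda(c)].$$
Any two loads converge jointly to independent copies of $P_1$. By Chebyshev's inequality, $\Lambda_b(c)=1-c+N^{-1}\sum_i(c-b_i)_+$ tends to $\Lambda(c)$ in probability for each $c$. For an integer $c_0$, the supremum over $[0,c_0]$ is attained at an integer, and that over $c\ge c_0$ is at most $\Lambda_b(c_0)$. The whole supremum lies in $[0,1]$. Letting $N$ and then $c_0$ grow shows that $\epsilon_N\to0$.

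Put $\Delta'=\sup_c[\Lambda_b(c)-\Lambda_z(c)]\ge0$, so that $E\Delta'\le\Delta(z)+\epsilon_N$. Define a vector $z'$ as follows. If $\Lambda_b(1)\le\Delta'$, let all its entries be 1. Otherwise, choose $c_-\le1\le c_+$ with
$$\frac1N\sum_i(b_i-c_+)_+=\frac1N\sum_i(c_--b_i)_+=\Delta',$$
and obtain $z'$ by clipping the entries of $b$ to $[c_-,c_+]$.

In both cases, $z'$ has average 1 and $\Lambda_{z'}\le\Lambda_z$. For the constant vector, this is Jensen's inequality. For the clipped vector, $\Lambda_{z'}(c)$ equals $1-c$ below $c_-$, equals $\Lambda_b(c)-\Delta'$ on $[c_-,c_+]$, and vanishes above $c_+$.

Thus $z$ majorizes $z'$, so $z'$ is a convex combination of permutations of $z$ (Marshall et al., 2011). It follows that
$$Ef(z(A))\ge Ef(z'(A))\ge Ef(B_r)-E|g(A)|,\qquad g=b-z'.$$

The vector $g$ has sum zero, with $N^{-1}\sum_i|g_i|\le2\Delta'$ and $|g_i|\le|b_i-1|$. Also, $E|b_i-1|^3\le E|P_1-1|^3=1+2/e<2$. The Cauchy–Schwarz inequality gives $E[N^{-1}\sum_ig_i^2]\le2(E\Delta')^{1/2}$. By the variance formula for sampling without replacement,
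$$E\,g(A)^2=\frac{r(N-r)}{N-1}\,E\Big[\frac1N\sum_ig_i^2\Big]\le4\nu_r(E\Delta')^{1/2}.$$
Taking square roots completes the proof. ■

**Lemma 11** *Fix $Q,\delta>0$. Given $L\ge2$ positive integers $\mu_\ell$ with sum $N$, one can construct in time polynomial in $N$ a list of partitions $(A_1,\dots,A_L)$ of $[N]$, with $|A_\ell|=\mu_\ell$, whose uniformly chosen member satisfies*
$$\Pr(i\in A_\ell)=\mu_\ell/N,\qquad|Ef(z(A_\ell))-Ef(z(A))|\le\delta\sqrt{\nu_{\mu_\ell}}.$$
*These hold for all $i,\ell$, all $z\in[0,Q]^N$ and all 1-Lipschitz $f$, where $A$ is a uniform $\mu_\ell$-subset.*

**Proof** Call a random partition with these part sizes *$\tau$-wise uniform* if its restriction to any set of at most $\tau$ elements is distributed as under the uniform partition. The first claim is that, for some $\tau=\tau(Q,\delta)$, every such partition satisfies the desired inequality with $\delta/2$.

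Put $r=\mu_\ell$ and $X=(z(A)-Ez(A))/\sqrt{\nu_r}$, and define $X'$ in the same way from $A_\ell$. Their first $\tau$ moments agree. Apply Hoeffding's (1963) inequality for sampling without replacement to the smaller of $A$ and its complement. Since $\min\{r,N-r\}\le2\nu_r$, it gives
$$\Pr(|X|\ge y)\le2e^{-y^2/Q^2}.$$

If the claim were false, there would be counterexamples with $\tau\to\infty$. Along a subsequence, $X$ would converge in distribution and in all moments to a sub-Gaussian law. Such a law is determined by its moments, so $X'$ would converge to it as well. The second moments are bounded, so both convergences would hold in the 1-Wasserstein distance, that is, uniformly over 1-Lipschitz test functions. This is a contradiction.

Next, a $\tau$-wise uniform partition with small support is built by the method of Koller and Megiddo (1994). Suppose that $1,\dots,i$ have been assigned, with the correct marginals of order at most $\tau$ and with no part overfilled. Assign $i+1$ to part $\ell$ with probability
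$$\frac{\mu_\ell-|A_\ell\cap[i]|}{N-i}.$$
This is the conditional probability under the uniform partition, and it is affine in the earlier indicators. Every new marginal of order at most $\tau$ is therefore determined by old ones of order at most $\tau$, and is correct.

The marginal requirements are at most $(NL+1)^\tau$ linear equations in the weights on the current support. Their coefficients are 0 or 1, and their right-hand sides are explicit rationals. After each step, replace the weights by a basic nonnegative solution. The support size and the bit lengths remain polynomial.

Round the final weights to a common polynomial denominator, with total variation error at most $\delta/(4QN)$, and repeat the partitions accordingly. Each expectation changes by at most $\delta/4\le\delta\sqrt{\nu_r}/2$, because $\nu_r\ge1/2$. Finally, replace each partition by its $N$ cyclic shifts. This makes the inclusion probabilities exact. It preserves the inequality, which holds for every shift of $z$. ■

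**Proof of Theorem 1** Apply Lemma 9 with a small $\delta$, and then Lemma 11 with the resulting $Q$. Create one covariate for each pair consisting of a map $\sigma$ and a listed partition. Control unit $u$ belongs to its bin $\ell$ if $\sigma(u)\in A_\ell$. For each $\ell$, create $T_\ell$ treated units that belong to bin $\ell$ of every covariate.

Fix a control group $\mathcal S$. Let $Y_\ell=z^\sigma(A_\ell)$ be its count in bin $\ell$ of a uniformly chosen covariate. Then $EY_\ell=\mu_\ell$, and Jensen's inequality gives
$$F(\mathcal S)/K=\sum_\ell E\phi_{T_\ell}(Y_\ell)-\phi_n(N)\ge F_0.\tag{11}$$
In the Yes case, some group has $Y_\ell\equiv\mu_\ell$ for all $\ell$. Hence $F^*=KF_0$.

In the No case, fix $\ell$ and write $Y=Y_\ell$, $r=\mu_\ell$, $T=T_\ell$ and $\nu=\nu_r\ge1/2$. Lemmas 9–11 and the concavity of the fourth root give, for every $c$,
$$E(Y-c)_+\ge E(B_r-c)_+-\delta'\sqrt\nu,\qquad\delta'=2(\delta+\epsilon_N)^{1/4}+\delta.$$
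Jensen's inequality also gives $E(Y-c)_+\ge(r-c)_+$. On $\{0,\dots,N\}$,
$$\phi_T(s)=d_T(0)s+\sum_{c=1}^{N-1}w_c(s-c)_+,\qquad w_c=\int_{-1}^1(1-|y|)\,\phi_T''(c+y)\,dy\ge0.$$
With $e_c=E(B_r-c)_+-(r-c)_+$, it follows that
$$E\phi_T(B_r)-E\phi_T(Y)\le\sum_{c=1}^{N-1}w_c\min\{\delta'\sqrt\nu,\ e_c\}.\tag{12}$$

Put $x_c=1+|c-r|/\sqrt\nu$ and $X=1+|B_r-r|/\sqrt\nu$. Since $\nu\ge1/2$, Bernstein's inequality bounds $EX^8$ by an absolute constant $C_1$. Thus
$$e_c\le\sqrt\nu\,E(X-x_c)_+\le C_1\sqrt\nu\,x_c^{-7}.$$

Since $c,T\ge1$, the integrand defining $w_c$ is at most $2\phi_T''(c)$ for $y<0$ and at most $\phi_T''(c)$ for $y\ge0$. Moreover, $r/c\le4x_c^2$. This is clear if $c\ge r/2$, and otherwise $x_c^2\ge r/4$ because $\nu\le r$. Hence
$$w_c\le3\phi_T''(c)\le3\phi_T''(r)\max\{1,r/c\}^2\le48\,\phi_T''(r)\,x_c^4.$$

Now use $\min\{a,b\}\le a^{1/7}b^{6/7}$ and $\sum_cx_c^{-2}\le1+2\sqrt\nu\le4\sqrt\nu$. For an absolute constant $C_2$, the right-hand side of (12) is at most
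$$C_2(\delta')^{1/7}\phi_T''(r)\,\nu\le6C_2(\delta')^{1/7}J(r,T),$$
where the last step is Lemma 2(b).

Choose $\delta$ small and $N$ large enough that $6C_2(\delta')^{1/7}\le\varepsilon$. Then $E\phi_T(Y)\ge\phi_T(r)+(1-\varepsilon)J(r,T)$. Summing over $\ell$ in (11) proves the bound in the No case.

Finally, suppose that all $\mu_\ell=1$ and all $T_\ell$ are equal. Covariates with the same $\sigma$ then contribute equally to $F$. Keeping one for each $\sigma$ leaves $F/K$ unchanged and gives $K=K_0$. ■

## Appendix B. Properties of the Function $J(r,T)$ in Lemma 2

Jensen's inequality gives $J\ge0$, and $J=0$ if $T=0$ or $r\in\{0,N\}$. Assume otherwise. Put $p=r/N$, $\nu=\nu_r$ and $y=B_r-r$. Then
$$Ey^2=\nu,\qquad Ey^3=\nu(1-2p),\qquad Ey^4\le\nu(3\nu+1).$$

For $f=h$ or $f=\phi_T$, the fourth derivative is positive and decreasing. The remainder after the cubic Taylor polynomial at $r$ therefore lies between 0 and $\omega_fy^4$, where
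$$\omega_f=\frac16\int_0^1u^3f^{(4)}(ur)\,du.$$
Here $\omega_h=1/(3r^3)$. Using $1-a^3\le3(1-a)$ on $[0,1]$, one also obtains
$$\omega_{\phi_T}=\frac1{3r^3}\int_0^1\Big[1-\Big(\frac{ur}{ur+T}\Big)^3\Big]du\le\frac{T\log(1+r/T)}{r^4}\le\phi_T''(r)\,\frac{1+\log(1+r)}{r^2}.$$

*Part (a).* Convexity of $h(s+T)$ gives $J\le Eh(B_r)-h(r)$. The inequality $\log(1+u)\le u$ implies
$$h(r+y)\le h(r)+h'(r)y+y^2/r,\tag{13}$$
so $J\le1-p$. This settles the case $N<22$, in which $\gamma_N=1$.

The Taylor bound for $h$ gives
$$J\le(1-p)\Big[\frac12+\frac{5-4p}{6r}+\frac1{3r^2}\Big].$$
For $r\ge12$, the bracket is less than $0.572<\gamma$.

For $r\le11$ and $N\ge22$, one has $\gamma\le(\gamma+13/N)(1-r/N)$. Since $B_r\le_{cx}P_r$, it suffices to show that
$$j(r):=Eh(P_r)-h(r)=r\,[E\log(P_r+1)-\log r]\le\gamma$$
for all positive integers $r$. The identity $\log s=\int_0^\infty(e^{-x}-e^{-sx})\,dx/x$ gives
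$$j(r)=r\int_0^\infty\big(e^{-rx}-e^{-x}e^{-r(1-e^{-x})}\big)\frac{dx}x=r\int_0^\infty e^{-ru}G(u)\,du.$$
Here $G(u)=1/u+1/\log(1-u)$ for $u<1$, and $G(u)=1/u$ for $u\ge1$. The second equality follows by cutting off the integral near zero, substituting $u=1-e^{-x}$ in its second term, and removing the cutoff.

On $(0,1)$, one has $G(u)=\frac12+\frac u{12}+\frac{u^2}{24}+\cdots$. The coefficients are the absolute values of the Gregory coefficients, and they sum to 1. Hence $G(u)\le\frac12+\frac u{12}+\frac{5u^2}{12}$, and this bound also holds for $u\ge1$. For $r\ge4$, it follows that
$$j(r)\le\frac12+\frac1{12r}+\frac5{6r^2}<0.573<\gamma.$$
Direct summation gives $j(1)=\gamma$, $j(2)=0.569\ldots$ and $j(3)=0.547\ldots$

*Part (b).* The expected quadratic Taylor term of $\phi_T$ is $J_0$. Since $|\phi_T'''(r)|\le2\phi_T''(r)/r$, the expected cubic term has absolute value at most $2J_0/(3r)$. Since $Ey^4\le4r\nu$, the expected remainder lies between 0 and $8J_0(1+\log(1+r))/r$. Adding these terms proves both bounds.

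*Part (c).* Inequality (13), applied at $1+T$, gives $J(1,T)\ge Eh(B_1)-1/(1+T)$. The function $h$ is nonnegative on the integers, and $B_1\to P_1$ in distribution. By Fatou's lemma, $\liminf Eh(B_1)\ge Eh(P_1)=\gamma$. Part (a) supplies the matching upper bound. ■

## Appendix C. Principal Notation

- $n$, $N$: sizes of the treatment group and the control group.
- $K$, $L_k$, $D$: number of covariates, number of bins of covariate $k$, and $\sum_{k\ge2}(L_k-1)$.
- $F$, $F^*$, $F^{LP}$: scaled total MI, its minimum, and the value of (5).
- $\phi_T$, $d_T$: cost of a bin with $T$ treated units, and its increments.
- $V$: minimum total violation of (4).
- $B_r$, $P_r$, $\nu_r$: binomial and Poisson variables with mean $r$, and the variance of $B_r$.
- $J$, $\beta_k$: bootstrap error of a bin and of a covariate.
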